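\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Int}{Int}
\newcommand{\dd}{\mathrm d}
\newcommand{\PP}{\mathbf P}
\newcommand{\X}{\mathbb X}
\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\Id}{\mathbb I}
\newcommand{\QB}{\mathrm{QBIC}}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\up}{\overline{\rho}}
\allowdisplaybreaks

\title[Error exponents of QBIC]{Sharp R\'enyi bounds for the error exponent of QBIC in SEM for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how fast the two quasi-Bayesian information criteria of Kusano and Uchida reject a misspecified structural equation model. Suppose that this model has $q$ parameters and a Jacobian of full rank, that it competes with a saturated model containing it, and that the drift satisfies a gradient condition. The criterion with penalty $q\log n$ then attains the optimal error exponent, a Kullback--Leibler divergence. For the criterion built on the observed information, we bound the exponent from below by the R\'enyi divergence of order $2/(q+2)$. The order becomes $(2q+2)/(3q+2)$ if the observed information is used only at interior estimates. For every $q$, examples show that neither order can be raised. A loss also occurs in a one-factor model with equal unique variances fitted to nearly collinear data. The gradient condition cannot be omitted, but a locally centered criterion is optimal for every Lipschitz drift.
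\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the probability that an information criterion prefers a misspecified model in structural equation modeling (SEM) for diffusion processes. The setting is that of Kusano and Uchida \cite{KU}. A $p$-dimensional observable process $\X_t=(\X_{1,t}^\top,\X_{2,t}^\top)^\top$ is given by
\begin{align*}
\X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
\X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf C\xi_t+\zeta_t,
\end{align*}
where $\Id-\mathbf B$ is invertible and $\xi,\delta,\varepsilon,\zeta$ are independent latent diffusions with constant diffusion coefficients. Stacking these four processes into $Z$, we can write
\begin{align}
\dd Z_t=b(Z_t)\dd t+\mathbf S\,\dd W_t,\qquad \X_t=\mathbf LZ_t,\label{model}
\end{align}
with $Z_0$ deterministic and $W$ a standard Wiener process. The matrix $\Sigma_0=\mathbf{LSS}^\top\mathbf L^\top$ is positive definite. The process $\X$ is observed at $t_i=ih_n$, $0\le i\le n$, where $h_n=T/n$ and $T$ is fixed. A candidate Model $j$ has the same form with matrices depending on $\theta\in\Theta_j\subset\mathbb R^{q_j}$, and so it specifies a covariance structure $\Sigma_j(\theta)$.

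Following Eguchi and Masuda \cite{EM}, Kusano and Uchida \cite{KU} derived two criteria from the Laplace expansion of the marginal quasi-likelihood. The penalty of $\QB_1$ is the log-determinant of the observed information, and that of $\QB_2$ is its leading term $q_j\log n$. Under their assumptions the criteria differ by $O_p(1)$. Their Theorem 3 states that each criterion prefers a misspecified model to the optimal one with probability tending to zero. We ask how far this can be improved.

Consistency has since been studied for SEM with jumps by Kusano and Uchida \cite{KU2} and for robustified criteria by Eguchi and Masuda \cite{EM2}. Nguyen and Hirose \cite{NH} proved strong consistency of BIC in factor analysis. Log-determinant penalties appear in Kashyap \cite{Kas} and Bollen et al.\ \cite{Bol}, and Ramirez et al.\ \cite{Ram} recently proved the consistency of one such criterion. The work closest to ours is on the exponential rate of underestimating the order of a model; see Finesso et al.\ \cite{FLN}, Gassiat and Boucheron \cite{GB}, Chambaz \cite{Cha} and the recent paper \cite{HMM}. There, Stein's lemma gives an upper bound for the rate, and penalties of logarithmic size play no part in its value. We know of no earlier result on this rate for a log-determinant penalty.

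It turns out that such a penalty does change the rate. The observed information is exponentially close to singular only with exponentially small probability, but this can be the most likely way to make an error. Let $I_\alpha$ be the smallest R\'enyi divergence of order $\alpha$ from the misspecified model to the truth, so that $I_1$ is a Kullback--Leibler divergence. Assume that this model has $q$ parameters and a Jacobian of full rank, that its competitor is a saturated model containing it, and that the drift satisfies the gradient condition {\bf[D]} below. We prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Criterion & Error exponent\\\hline
$\QB_2$ & equal to $I_1$\\
$\QB_1$ & at least $I_{2/(q+2)}$\\
$\QB_1$, with the Hessian used only at interior estimates & at least $I_{(2q+2)/(3q+2)}$
\end{tabular}
\end{center}
Both R\'enyi orders are best possible for every $q$, even among examples that satisfy the assumptions of Theorem 3 in \cite{KU}. In particular, the ratio of the exponent of $\QB_1$ to that of $\QB_2$ can be arbitrarily close to $2/(q+2)$ for arbitrarily slight misspecification. With priors bounded away from zero, the exact marginal quasi-likelihood has exponent at least $I_1$. Thus the loss is caused by the refinement of the approximation.

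The two R\'enyi bounds and their optimality are the main contribution. They rest on sharp bounds for the volume of data sets with a nearly singular observed information (Lemma \ref{volume}). The first row of the table is a benchmark, obtained by adapting the classical argument to \eqref{model}.

Section 2 fixes the notation and the assumptions, and Section 3 states the results. Section 4 describes three examples. All proofs are in Section 5.

\section{Notation and assumptions}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $v^{\otimes2}=vv^\top$, $x_+=\max(x,0)$, and $e_i$ for the $i$-th unit vector. $\mathcal M_p^+$ is the cone of positive definite $p\times p$ matrices. Symmetric matrices are identified through $\vech$ with points of $\mathbb R^d$, $d=p(p+1)/2$, and $\vol$ is Lebesgue measure there. Positive constants $c,C$ may change from line to line. For probabilities $a_n$, set
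\begin{align*}
\lo(a_n)=\liminf_{n\to\infty}\bigl(-n^{-1}\log a_n\bigr),\qquad
\up(a_n)=\limsup_{n\to\infty}\bigl(-n^{-1}\log a_n\bigr).
\end{align*}
The Kullback--Leibler and R\'enyi divergences of $N_p(0,A)$ from $N_p(0,B)$ are
\begin{align*}
K(A,B)&=R_1(A,B)=\tfrac12\bigl\{\tr(B^{-1}A)-\log\det(B^{-1}A)-p\bigr\},\\
R_\alpha(A,B)&=\frac1{2(1-\alpha)}\log\frac{\det\{(1-\alpha)A+\alpha B\}}{(\det A)^{1-\alpha}(\det B)^\alpha},\qquad 0<\alpha<1.
\end{align*}

Each $\Theta_j$ is compact and convex with non-empty interior, and $\Sigma_j$ is a $C^2$ map from a neighborhood of $\Theta_j$ to $\mathcal M_p^+$. We compare two fixed models. Model $m$ is misspecified, $\Sigma_0\notin\Sigma_m(\Theta_m)$, and Model $m^*$ is correctly specified, $\Sigma_0\in\Sigma_{m^*}(\Theta_{m^*})$. Put $q=q_m$ and
\begin{align*}
I_\alpha=\min_{\theta\in\Theta_m}R_\alpha(\Sigma_m(\theta),\Sigma_0)>0,\qquad 0<\alpha\le1.
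\end{align*}
By compactness, $I_\alpha\to I_1$ as $\alpha\uparrow1$. Probabilities under the true model and under Model $m$ are denoted by $\PP$ and $\PP_\theta$.

Each result uses some of the following conditions.
\begin{enumerate}
\item[\bf{[A]}] The drifts of the true model and of Model $m$ are globally Lipschitz.
\item[\bf{[D]}] $b=-\mathbf{SS}^\top\nabla U+\mathbf Sg$, where $U$ is $C^2$, bounded below and has bounded second derivatives, and $g$ is bounded and Lipschitz.
\item[\bf{[R]}] The Jacobian of $\vech\Sigma_m(\theta)$ has rank $q$ at every $\theta\in\Theta_m$.
\item[\bf{[S]}] $q<q_{m^*}$, $\Sigma_m(\Theta_m)\subset\Sigma_{m^*}(\Theta_{m^*})$, and $\{\Sigma_{m^*}(\theta)^{-1}:\theta\in\Theta_{m^*}\}$ is convex.
\end{enumerate}

\begin{remark}
{\bf[A]} is weaker than the condition of the same name in \cite{KU}. {\bf[D]} holds with a quadratic $U$ for the Ornstein--Uhlenbeck processes simulated there. The main case of {\bf[S]} is the \emph{saturated model}, the usual reference model in SEM. Its parameter is $\vech\Sigma$, where $M^{-1}\Id_p\le\Sigma\le M\Id_p$. It satisfies {\bf[S]} if $q<d$ and $M$ is large.
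\end{remark}

\begin{remark}\label{universal}
Every $C^2$ family $\Sigma(\theta)\in\mathcal M_p^+$ on a compact set is the covariance structure of an SEM. Take identity matrices for $\mathbf\Lambda_1,\mathbf\Lambda_2$ and $\mathbf B=0$. Give $(\delta,\varepsilon)$ the diffusion matrix $c\Id_p$ for a small $c$, and choose $\mathbf C$ and $\zeta$ by regression so that $(\xi,\eta)$ has diffusion matrix $\Sigma(\theta)-c\Id_p$. We may therefore specify models by their covariances.
\end{remark}

\section{Main results}
Let $\Delta_i\X=\X_{t_i}-\X_{t_{i-1}}$ and $\Qn=T^{-1}\sum_{i=1}^n(\Delta_i\X)^{\otimes2}$. For $j\in\{m,m^*\}$, define
\begin{align*}
f_j(\theta,Q)=\tfrac12\bigl\{\tr(\Sigma_j(\theta)^{-1}Q)+\log\det\Sigma_j(\theta)\bigr\},\qquad
\Gamma_j(\theta,Q)=\partial_\theta^2f_j(\theta,Q).
\end{align*}
The quasi-log likelihood of \cite{KU} is $-nf_j(\theta,\Qn)$. Let $\hat\theta_j$ be a measurable maximizer over $\Theta_j$. Set $\tilde\Gamma_j=\Gamma_j(\hat\theta_j,\Qn)$ if this matrix is positive definite, and $\tilde\Gamma_j=\Id_{q_j}$ otherwise. The criteria of \cite{KU} are
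\begin{align*}
\QB_1^{(j)}=2nf_j(\hat\theta_j,\Qn)+\log\det(n\tilde\Gamma_j),\qquad
\QB_2^{(j)}=2nf_j(\hat\theta_j,\Qn)+q_j\log n.
\end{align*}

We add two variants. The criterion $\QB_1^\circ$ is defined as $\QB_1$, except that $\tilde\Gamma_j=\Id_{q_j}$ also when $\hat\theta_j\in\partial\Theta_j$. For the second variant, divide $\{1,\dots,n\}$ into $k_n=\lfloor\sqrt n\rfloor$ blocks of consecutive indices whose sizes differ by at most one. Let $\bar\Delta_i\X$ be the mean increment in the block of $i$. Then $\QB_3$ is $\QB_2$ with $\Qn$ replaced throughout by
\begin{align*}
\check{\mathbb Q}_n=\frac1{(n-k_n)h_n}\sum_{i=1}^n(\Delta_i\X-\bar\Delta_i\X)^{\otimes2}.
\end{align*}
The lower and upper \emph{error exponents} of a criterion $\mathrm{IC}$ are
\begin{align*}
\underline e(\mathrm{IC})=\lo\bigl(\PP(\mathrm{IC}^{(m)}\le\mathrm{IC}^{(m^*)})\bigr),\qquad
\overline e(\mathrm{IC})=\up\bigl(\PP(\mathrm{IC}^{(m)}\le\mathrm{IC}^{(m^*)})\bigr).
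\end{align*}
We write $e(\mathrm{IC})$ when they agree.

The first two theorems identify the best possible exponent. In Theorem \ref{stein}, $E_n$ is the event that some rule selects Model $m$.

\begin{theorem}\label{stein}
Assume {\bf[A]}. Let $E_n$ be determined by $(\Delta_i\X)_{i\le n}$, and suppose that $\liminf_n\PP_\theta(E_n)>0$ for every $\theta\in\Theta_m$. Then $\up(\PP(E_n))\le I_1$.
\end{theorem}

\begin{theorem}\label{optimal}
Under {\bf[A]} and {\bf[S]}, both $\QB_2$ and $\QB_3$ select Model $m$ with $\PP_\theta$-probability tending to one for every $\theta\in\Theta_m$, and $e(\QB_3)=I_1$. If {\bf[D]} also holds, then $e(\QB_2)=I_1$. In this case the exact criterion
\begin{align*}
-2\log\int_{\Theta_j}\exp\{-nf_j(\theta,\Qn)\}\pi_j(\theta)\dd\theta
\end{align*}
has $\underline e\ge I_1$ for any prior densities $\pi_j$ bounded away from zero.
\end{theorem}

We turn to $\QB_1$. Define
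\begin{align*}
\mathcal D(Q)=\min_{\Theta_m}f_m(\cdot,Q)-\min_{\Theta_{m^*}}f_{m^*}(\cdot,Q),\qquad
\mathcal E(\beta)=\inf_{Q\in\mathcal M_p^+}\bigl\{K(Q,\Sigma_0)+\beta\,\mathcal D(Q)_+\bigr\}.
\end{align*}
The function $\mathcal D$ is Lipschitz. On $\mathcal M_p^+$ it equals $D_m-D_{m^*}$, where $D_j(Q)=\min_\theta K(Q,\Sigma_j(\theta))$.

\begin{theorem}\label{renyi}
Under {\bf[A]}, {\bf[D]} and {\bf[R]},
\begin{align}
\underline e(\QB_1)\ge\mathcal E(2/q)>0,\qquad \underline e(\QB_1^\circ)\ge\mathcal E(2+2/q).\label{general}
\end{align}
If {\bf[S]} also holds, then
\begin{align}
\underline e(\QB_1)\ge I_{2/(q+2)},\qquad \underline e(\QB_1^\circ)\ge I_{(2q+2)/(3q+2)},\label{orders}
\end{align}
and both exponents are at least $\min(I_1,c_m)$, where $c_m>0$ depends only on Model $m$.
\end{theorem}

Theorem \ref{renyi} does not require the pseudo-true parameter to be unique or non-degenerate. The next theorem shows that such requirements would not improve the orders. We call an example \emph{regular} if Model $m^*$ is saturated, {\bf[R]} and {\bf[S]} hold, and for both models $f_j(\cdot,\Sigma_0)$ has a unique minimizer, which is interior and has a positive definite Hessian. In a regular example, Model $m^*$ satisfies [C1] of \cite{KU}, and both models satisfy [C2] of \cite{KU}.

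\begin{theorem}\label{sharp}
Let $q\ge1$, and let $(\mathrm{IC},\alpha)$ be one of the pairs
\begin{align*}
\Bigl(\QB_1,\ \frac2{q+2}\Bigr),\qquad \Bigl(\QB_1^\circ,\ \frac{2q+2}{3q+2}\Bigr).
\end{align*}
For every $\alpha'\in(\alpha,1]$ and $\epsilon>0$, there is a regular example with $q_m=q$, $p=q+3$ and $I_1<\epsilon$ such that, for every drift satisfying {\bf[A]},
\begin{align*}
\overline e(\mathrm{IC})<I_{\alpha'}\qquad\text{and}\qquad \overline e(\mathrm{IC})<(\alpha+\epsilon)I_1.
\end{align*}
\end{theorem}

For instance, the drift $b(z)=-\mathbf{SS}^\top z$ satisfies {\bf[D]} and all the drift conditions of \cite{KU}.

By the last assertion of Theorem \ref{renyi}, under its assumptions a fixed model suffers no loss when the misspecification is slight enough. The models in Theorem \ref{sharp} accordingly depend on $\epsilon$. They are strongly curved and have small parameter sets. For larger misspecification, a loss occurs in a standard model with an arbitrarily large parameter set.

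\begin{theorem}\label{factor}
Let $p\ge3$ and $0<\tau\le1/2$. Let Model $m$ be the one-factor model with equal unique variances, and let $\Sigma_0$ have eigenvalues $2,1,\dots,1,\tau$, as specified in Section \ref{ex2}. This example is regular, and under {\bf[A]},
\begin{align*}
\max\bigl\{\overline e(\QB_1),\overline e(\QB_1^\circ)\bigr\}\le2\log\frac1\tau,\qquad
I_1\ge\frac{p-2}2\log\frac1{2(p-2)\tau}-\frac12.
\end{align*}
\end{theorem}

Thus, as $\tau\to0$, the two criteria retain at most the fraction $4/(p-2)+o(1)$ of the optimal exponent. This is a loss for every $p\ge7$.

The last result shows that {\bf[D]} cannot be omitted from the statements on $\QB_1$, $\QB_1^\circ$ and $\QB_2$.

\begin{theorem}\label{drift}
There are regular examples with $p=3$ and $q=1$, indexed by large $\kappa$, in which $\X$ is a stable Ornstein--Uhlenbeck process and, as $\kappa\to\infty$, each $I_\alpha$ has a positive limit while
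\begin{align*}
\max\bigl\{\overline e(\QB_1),\overline e(\QB_1^\circ),\overline e(\QB_2)\bigr\}=O(\kappa^{-2}).
\end{align*}
\end{theorem}

\begin{remark}
The loss due to the Hessian is easy to repair. Replace $\det\tilde\Gamma_j$ by $\max(\det\tilde\Gamma_j,n^{-1})$. In a regular example this leaves $\QB_1$ unchanged with probability tending to one. Under {\bf[A]}, {\bf[D]} and {\bf[S]}, the proof of Theorem \ref{optimal} gives $\underline e\ge I_1$ for the truncated criterion.
\end{remark}

\section{Examples}
In each example Model $m^*$ is saturated. We take $M$ so large that its interior contains $\Sigma_0$, $\Sigma_m(\Theta_m)$ and the matrix $Q_c$ when one is defined. Then {\bf[S]} holds and Model $m^*$ has the required minimizer, so regularity has to be checked only for Model $m$.

\subsection{A path model with coefficients of fixed length}\label{ex1}
\subsubsection{Parametric model}
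Let $p=q+3$, $s>0$ and $0<r<1/(2\sqrt q)$. For $\theta\in\Theta_m=[0,r]^q$, put
\begin{align*}
\lambda(\theta)=s^2\bigl(0,\sqrt{1-|\theta|^2},0,\theta^\top\bigr)^\top,\qquad
\Sigma_m(\theta)=(\Id_p+\lambda e_1^\top)(\Id_p+\lambda e_1^\top)^\top.
\end{align*}
The first variable acts on the others through a coefficient vector of length $s^2$. Condition {\bf[R]} holds because the first row of $\Sigma_m(\theta)$ contains $s^2\theta^\top$. We have $\det\Sigma_m=1$ and $\Sigma_m^{-1}=\Id_p-\lambda e_1^\top-e_1\lambda^\top+s^4e_1e_1^\top$. With $y_0=Q_{12}$ and $y=(Q_{14},\dots,Q_{1p})^\top$, it follows that
\begin{align}
f_m(\theta,Q)&=\tfrac12(\tr Q+s^4Q_{11})-s^2\Bigl(y_0\sqrt{1-|\theta|^2}+y^\top\theta\Bigr),\notag\\
\Gamma_m(\theta,Q)&=s^2y_0\Bigl\{(1-|\theta|^2)^{-1/2}\Id_q+(1-|\theta|^2)^{-3/2}\theta\theta^\top\Bigr\}.\label{hess1}
\end{align}
If $y_0>0$, the Hessian is positive definite on $\Theta_m$ and the minimizer is unique. If
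\begin{align}
y_0>0\quad\text{and}\quad y\in(0,ry_0)^q,\label{cone}
\end{align}
the minimizer is the interior point $y/(y_0^2+|y|^2)^{1/2}$.

\subsubsection{True model}
Fix $\beta>0$. Let $Q_c$ be the covariance of $N+s(N_1+N_2)e_3$, where $N$ is standard normal in $\mathbb R^p$. At $Q_c$ we have $y_0=0$ and $y=0$. Moreover, $Q_c^{-1}=\Id_p-e_3^{\otimes2}+(e_3-se_1-se_2)^{\otimes2}$. Define
\begin{align}
\bar\Sigma^{-1}=(1+\beta)Q_c^{-1}-\beta\,\Sigma_m(0)^{-1}.\label{bar}
\end{align}
This matrix tends to $\Id_p$ as $s\to0$, so it is positive definite for small $s$. It is block diagonal, with a $3\times3$ block and the block $\Id_q$. Its $(1,2)$ entry is $(1+2\beta)s^2$, its $(1,3)$ and $(2,3)$ entries are $-(1+\beta)s$, and its $(3,3)$ entry is $1$. Cramer's rule gives
\begin{align*}
\bar\Sigma_{12}=\bigl\{(1+\beta)^2s^2-(1+2\beta)s^2\bigr\}\det\bar\Sigma=\beta^2s^2\det\bar\Sigma>0.
\end{align*}
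Let $\Sigma_0$ be $\bar\Sigma$ with the entries $(1,i)$ and $(i,1)$, $i\ge4$, changed from $0$ to $r\bar\Sigma_{12}/2$. Since $\bar\Sigma\ne\Sigma_m(0)$, for small $r$ the matrix $\Sigma_0$ is positive definite and lies outside Model $m$. It satisfies \eqref{cone}, so the example is regular.

\subsection{A one-factor model}\label{ex2}
Let $\theta=(\lambda,\sigma^2)$ and $\Sigma_m(\theta)=\lambda\lambda^\top+\sigma^2\Id_p$, where $\sigma^2>0$ and the first coordinate of $\lambda\in\mathbb R^p$ is positive. If $\lambda a^\top+a\lambda^\top+x\Id_p=0$, restriction to $\lambda^\perp$ gives $x=0$, and then $a=0$. Hence {\bf[R]} holds.

In the coordinates $v=\lambda/|\lambda|$, $\ell=|\lambda|^2+\sigma^2$ and $\sigma^2$,
\begin{align*}
2f_m=\frac{\tr Q-v^\top Qv}{\sigma^2}+\frac{v^\top Qv}\ell+\log\ell+(p-1)\log\sigma^2.
\end{align*}
Let $Q$ have eigenvalues $l_1>l_2\ge\dots\ge l_p>0$. The unrestricted minimum is attained exactly when $v$ is a leading eigenvector, $\ell=l_1$ and $\sigma^2=(l_2+\dots+l_p)/(p-1)$; see Tipping and Bishop \cite{TB}. Use the other eigenvectors as coordinate directions for $v$. The Hessian of $f_m$ at the minimum is then diagonal, with the positive entries
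\begin{align}
\frac1{2\ell^2},\qquad\frac{p-1}{2\sigma^4},\qquad\Bigl(\frac1{\sigma^2}-\frac1\ell\Bigr)(l_1-l_i),\quad 2\le i\le p.\label{hess2}
\end{align}
Fix an orthogonal matrix $O$ with $O_{11}>0$, and put
\begin{align*}
\Sigma_0=O\Diag(2,1,\dots,1,\tau)O^\top,\qquad Q_c=\Sigma_0+(Oe_2)^{\otimes2}.
\end{align*}
Let $\bar\theta$ and $\theta_c$ be the points with $v=Oe_1$, $\ell=2$, and $\sigma^2$ equal to $(p-2+\tau)/(p-1)$ and $(p-1+\tau)/(p-1)$, respectively. Take for $\Theta_m$ any compact convex set of admissible parameters with $\bar\theta$ and $\theta_c$ in its interior. Then $\bar\theta$ is the unique minimizer of $f_m(\cdot,\Sigma_0)$, and the example is regular by \eqref{hess2}.

\subsection{A drift that imitates volatility}\label{ex3}
Let $\Sigma_m(\theta)=\theta\Id_3$ and $\Theta_m=[1,3]$. Choose $a>0$ with $a^2\int_0^Tt^2e^{-2t}\dd t=1$, and define
\begin{align*}
\psi(0)=0,\qquad\dot\psi(t)=ae^{-t}(t,\kappa^{-1},0)^\top,\qquad\Sigma_0=2\Id_3-\int_0^T\dot\psi(t)^{\otimes2}\dd t.
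\end{align*}
Then $\Sigma_0\to\Diag(1,2,2)$ as $\kappa\to\infty$. In the true model, $\xi=\zeta=0$, $\delta$ is two-dimensional, and $\X=(\delta^\top,\varepsilon)^\top$ solves
\begin{align*}
\dd\X_t=(-\Id_3+\kappa e_1e_2^\top)\X_t\dd t+\Sigma_0^{1/2}\dd W_t,\qquad\X_0=0.
\end{align*}
Both coefficient matrices are block diagonal, so $\delta$ and $\varepsilon$ are independent. All eigenvalues of the drift matrix equal $-1$, so the drift conditions of \cite{KU} hold. For large $\kappa$, the minimizer $\bar\theta=\tr\Sigma_0/3$ of $f_m(\cdot,\Sigma_0)$ is interior and has Hessian $3/(2\bar\theta^2)$. Thus the example is regular.

\section{Proof}
If $\X-\X_0$ is a Wiener process with covariance $\Sigma_0$ and $n\ge p$, then $n\Qn$ has a Wishart distribution \cite[Chapter 3]{Mui}. The density of $\Qn$ can be written as
\begin{align}
w_n(Q)=\gamma_n(\det Q)^{-(p+1)/2}e^{-nK(Q,\Sigma_0)},\label{wishart}
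\end{align}
where $\log\gamma_n=O(\log n)$ by Stirling's formula. Since $w_n=(\gamma_n/\gamma_p)w_pe^{-(n-p)K(\cdot,\Sigma_0)}$, we have
\begin{align}
\lo\Bigl(\int_{\{K(Q,\Sigma_0)\ge x\}}w_n(Q)\dd Q\Bigr)\ge x.\label{tail}
\end{align}
The sets $\mathcal C_L=\{Q:K(Q,\Sigma_0)\le L\}$ are compact in $\mathcal M_p^+$.

The first lemma accounts for the drift. For earlier large deviation results on realized variance, see Djellout et al.\ \cite{DGW}. Here we also need estimates for sets of exponentially small width.

\begin{lemma}\label{transfer}
Under {\bf[A]}, there is a probability $\tilde\PP$, equivalent to $\PP$ and not depending on $n$, under which $\X-\X_0$ is a Wiener process on $[0,T]$ with covariance $\Sigma_0$. For events $E_n$ determined by $(\Delta_i\X)_{i\le n}$, the following hold.
\begin{enumerate}
\item[(i)] Suppose that $E_n\subset G_n=\{\max_i|\X_{t_i}-\X_0|\le n^{1/8}\}$ for all $n$, or that $E_n=\{\Qn\in\mathcal A_n\}$ with all $\mathcal A_n$ in one compact subset of $\mathcal M_p^+$. Then $\up(\PP(E_n))\le\up(\tilde\PP(E_n))$.
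\item[(ii)] Under {\bf[D]}, $\lo(\PP(E_n))\ge\lo(\tilde\PP(E_n))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mathbf V=\mathbf{LS}$, $u=\mathbf V^\top\Sigma_0^{-1}\mathbf Lb$ and $\tilde W_t=W_t+\int_0^tu(Z_s)\dd s$, so that $\X-\X_0=\mathbf V\tilde W$. Gronwall's inequality gives $|u(Z_t)|\le C(1+\sup_{s\le t}|W_s|)$. By the linear growth criterion of Bene\v s \cite[Corollary 3.5.16]{KS},
\begin{align*}
\mathcal L=\exp\Bigl\{-\int_0^Tu(Z_t)^\top\dd W_t-\frac12\int_0^T|u(Z_t)|^2\dd t\Bigr\}
\end{align*}
has mean one. Under $\dd\tilde\PP=\mathcal L\,\dd\PP$, the process $\tilde W$ is a standard Wiener process.

(i) Let $F_n=\{\sup_t|\tilde W_t|\le n^{1/4}\}$. Since $\dd Z=(b-\mathbf Su)(Z)\dd t+\mathbf S\dd\tilde W$, Gronwall's inequality gives $\int_0^T|u(Z_t)|^2\dd t\le C\sqrt n$ on $F_n$. For $k>1$, $\mathcal L^k$ is a stochastic exponential multiplied by $\exp\{\frac12(k^2-k)\int_0^T|u(Z_t)|^2\dd t\}$. H\"older's inequality therefore yields
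\begin{align}
\tilde\PP(E_n\cap F_n)\le e^{C_k\sqrt n}\,\PP(E_n)^{1-1/k}.\label{holder}
\end{align}
Let $\X^n$ be the linear interpolation of $(\X_{t_i}-\X_0)_i$. Under $\tilde\PP$, the Gaussian process $\tilde W-\mathbf V^\top\Sigma_0^{-1}\X^n$ is uncorrelated with the increments, hence independent of them. Its supremum is $O_p(1)$. Thus $\tilde\PP(E_n\cap F_n)\ge\frac12\tilde\PP(E_n\cap G_n)$ for large $n$.

In the first case $E_n\cap G_n=E_n$. For the second case, the $\tilde\PP$-law of the $n\times p$ matrix of increments is invariant under left multiplication by orthogonal matrices. Hence $(\Qn^{-1/2}\Delta_i\X)_{i\le n}$ is independent of $\Qn$. In particular, $\max_i|\Qn^{-1/2}(\X_{t_i}-\X_0)|$ is independent of $\Qn$, and it is $O_p(1)$. As $\Qn$ is bounded on $E_n$, we get $\tilde\PP(E_n\cap G_n)\ge\frac12\tilde\PP(E_n)$ for large $n$. In both cases the claim follows from \eqref{holder} on letting $k\to\infty$.

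(ii) Put $v=-\mathbf S^\top\nabla U+g$. As above, there is a probability $\PP^0$ under which $W^0=W+\int v(Z)\dd t$ is a Wiener process, and $Z=Z_0+\mathbf SW^0$. By It\^o's formula,
\begin{align*}
-\int_0^T\nabla U(Z_t)^\top\mathbf S\,\dd W^0_t=U(Z_0)-U(Z_T)+\frac12\int_0^T\tr\bigl(\mathbf{SS}^\top\nabla^2U(Z_t)\bigr)\dd t\le C.
\end{align*}
Therefore $\dd\PP/\dd\PP^0\le C\exp\{\int_0^Tg(Z_t)^\top\dd W_t^0\}$, which has all moments under $\PP^0$. Since $\PP^0(E_n)=\tilde\PP(E_n)$, we obtain $\PP(E_n)\le C_k\tilde\PP(E_n)^{1-1/k}$ for every $k>1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{stein}]
Fix $\theta\in\Theta_m$ and $\epsilon>0$, and put $x=K(\Sigma_m(\theta),\Sigma_0)+\epsilon$. Let $\tilde\PP_\theta$ be given by Lemma \ref{transfer} for Model $m$. By equivalence, $\liminf_n\tilde\PP_\theta(E_n)>0$. Let $E_n'$ be the part of $E_n\cap G_n$ on which the log likelihood ratio of the increments, for $\tilde\PP_\theta$ against $\tilde\PP$, is at most $nx$. The law of large numbers gives $\liminf_n\tilde\PP_\theta(E_n')>0$. Hence $\tilde\PP(E_n')\ge ce^{-nx}$ for large $n$. Lemma \ref{transfer} (i) gives $\up(\PP(E_n))\le x$, and we take the infimum over $\theta$ and $\epsilon$.
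\end{proof}

The identity \eqref{variational} below is the Gaussian case of a known variational formula; see van Erven and Harremo\"es \cite{EH}.

\begin{lemma}\label{var}
Let $\beta>0$ and $\alpha=\beta/(1+\beta)$. For $A,B,Q\in\mathcal M_p^+$,
\begin{align}
K(Q,B)+\beta K(Q,A)=R_\alpha(A,B)+(1+\beta)K\bigl(Q,\{\alpha A^{-1}+(1-\alpha)B^{-1}\}^{-1}\bigr).\label{variational}
\end{align}
Moreover, $\mathcal E(\beta)>0$, and $\mathcal E(\beta)\ge I_\alpha$ under {\bf[S]}.
\end{lemma}
\begin{proof}
The terms containing $Q$ agree on the two sides of \eqref{variational}. The remaining terms agree because $\alpha A^{-1}+(1-\alpha)B^{-1}=A^{-1}\{(1-\alpha)A+\alpha B\}B^{-1}$. The infimum defining $\mathcal E(\beta)$ is attained, and it is positive since $\mathcal D(\Sigma_0)>0$.

Assume {\bf[S]}, and let $Q^*$ minimize $K(Q,\cdot)$ over $\Sigma_{m^*}(\Theta_{m^*})$. For every $\Sigma$ in this set,
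\begin{align*}
K(Q,\Sigma)=K(Q,Q^*)+K(Q^*,\Sigma)+\tfrac12\tr\bigl\{(Q-Q^*)(\Sigma^{-1}-Q^{*-1})\bigr\}.
\end{align*}
The last term is the derivative of $P\mapsto K(Q,P^{-1})$ at $Q^{*-1}$ towards $\Sigma^{-1}$, so it is non-negative by {\bf[S]}. It follows that $K(Q,\Sigma_0)\ge K(Q^*,\Sigma_0)$ and $\mathcal D(Q)\ge D_m(Q^*)$. By \eqref{variational}, $K(Q^*,\Sigma_0)+\beta D_m(Q^*)\ge I_\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{optimal}]
First assume {\bf[D]}. Consider any criterion equal to $2n\min f_j(\cdot,\Qn)+O(\log n)$, uniformly for $\Qn$ in each $\mathcal C_L$. This covers $\QB_2$. It also covers the exact criterion, because $nf_j$ exceeds its minimum by at most $C$ on $\hat\theta_j+n^{-1}(\Theta_j-\hat\theta_j)$, a set of prior mass at least $cn^{-q_j}$. For large $n$, an error with $\Qn\in\mathcal C_L$ implies $\mathcal D(\Qn)\le\epsilon$, and hence $K(\Qn,\Sigma_0)\ge\mathcal E(\beta)-\beta\epsilon$. By \eqref{tail} and Lemma \ref{transfer} (ii),
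\begin{align}
\underline e\ge\min\{L,\mathcal E(\beta)-\beta\epsilon\}.\label{easy}
\end{align}
Let $\epsilon\to0$, $L\to\infty$ and then $\beta\to\infty$. Lemma \ref{var} gives $\underline e\ge I_1$.

Next consider $\QB_3$, without {\bf[D]}. Let $\check{\mathbb Q}_n^0$ be $\check{\mathbb Q}_n$ computed from $\mathbf{LS}W$ in place of $\X$. Centering within blocks is an orthogonal projection of rank $n-k_n$, so $\check{\mathbb Q}_n^0$ has density $w_{n-k_n}$ under $\PP$. Let $\omega_n(Z)=\sup\{|Z_t-Z_s|:|t-s|\le2T/k_n\}$. Each centered drift increment has norm at most $Ch_n\omega_n(Z)$. The Cauchy--Schwarz inequality gives
\begin{align}
|\check{\mathbb Q}_n-\check{\mathbb Q}_n^0|\le C(\tr\check{\mathbb Q}_n^0)^{1/2}n^{-1/2}\omega_n(Z)+Cn^{-1}\omega_n(Z)^2.\label{center}
\end{align}
Furthermore, $\omega_n(Z)\le Ck_n^{-1}(1+\sup_t|W_t|)+C\omega_n(W)$. By the reflection principle, for each $x>0$ and large $n$,
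\begin{align*}
\PP(\omega_n(Z)>x\sqrt n)\le Ck_n\exp(-cx^2nk_n).
\end{align*}
This is smaller than any exponential in $n$. Given $L$ and $\epsilon$, choose $x$ small. Outside the last event and for large $n$, an error with $\check{\mathbb Q}_n^0\in\mathcal C_L$ implies $\mathcal D(\check{\mathbb Q}_n^0)\le\epsilon$, by \eqref{center}. Thus \eqref{tail} again gives \eqref{easy}, and $\underline e(\QB_3)\ge I_1$.

Finally, $\Qn-\Sigma_m(\theta)=O_p(n^{-1/2})$ under $\tilde\PP_\theta$, and hence under $\PP_\theta$. By \eqref{center} applied to Model $m$, the same holds for $\check{\mathbb Q}_n$. For both matrices, $n\mathcal D\le nD_m=O_p(1)$. Since $q<q_{m^*}$, both criteria select Model $m$ with $\PP_\theta$-probability tending to one. Theorem \ref{stein} gives $\overline e\le I_1$.
\end{proof}

The next lemma is the key to Theorem \ref{renyi}. The Lipschitz step in its first part is modeled on Federer's estimate for nearest point maps \cite{Fed}. Its second part uses the known fact that the observed information is the Jacobian of the decomposition of the data into an estimate and a residual; see Efron \cite{Efr} and Skovgaard \cite{Sko}.

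\begin{lemma}\label{volume}
Assume {\bf[R]}, and let $\mathcal C\subset\mathcal M_p^+$ be compact. Let $\mathcal N(x)$ be the set of $Q\in\mathcal C$ for which some minimizer $\theta$ of $f_m(\cdot,Q)$ over $\Theta_m$ satisfies $\Gamma_m(\theta,Q)\ge0$ and $\det\Gamma_m(\theta,Q)\le x$. Define $\mathcal N^\circ(x)$ in the same way with $\theta\in\Int\Theta_m$. Then, for all $x>0$,
\begin{align*}
\vol\mathcal N(x)\le Cx^{1/q},\qquad\vol\mathcal N^\circ(x)\le Cx^{1+1/q}.
\end{align*}
\end{lemma}
\begin{proof}
We drop the index $m$ and may assume that $x$ is small. The matrix $G(\theta)=\Gamma(\theta,\Sigma(\theta))$ has entries $\frac12\tr(\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_j\Sigma)$. By {\bf[R]}, it is uniformly positive definite on $\Theta$. Let $\mu(\theta,Q)$ be the smallest eigenvalue of $G(\theta)^{-1/2}\Gamma(\theta,Q)G(\theta)^{-1/2}$. Since $\Gamma$ is affine in $Q$,
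\begin{align}
\mu\bigl(\theta,tQ+(1-t)\Sigma(\theta)\bigr)=1-t+t\mu(\theta,Q),\qquad t\ge0.\label{mu}
\end{align}
Every pair $(\theta,Q)$ in the definition of $\mathcal N(x)$ satisfies $0\le\mu(\theta,Q)\le\nu$, where $\nu=Cx^{1/q}<1/2$.

\emph{First bound.} By {\bf[R]}, finitely many compact sets on which $\Sigma$ is injective cover $\Theta$. Fix one of them. Let $\mathcal P$ be the compact set of the pairs $(\theta,Q)$ above with $\theta$ in this set, and let $\mathcal N'$ be its projection to the $Q$-coordinate. For $t\in[1/2,3/4]$, define
\begin{align*}
\Phi_t(\theta,Q)=tQ+(1-t)\Sigma(\theta).
\end{align*}
Take two pairs in $\mathcal P$ and $t,t'\in[1/2,3/4]$. Write $Y=\Phi_t(\theta,Q)$ and $Y'=\Phi_{t'}(\theta',Q')$. Since $f$ is affine in $Q$ and $\theta$ minimizes $f(\cdot,Q)$,
\begin{align*}
f(\theta',Y)-f(\theta,Y)\ge(1-t)K(\Sigma(\theta),\Sigma(\theta'))\ge c|\Sigma(\theta)-\Sigma(\theta')|^2.
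\end{align*}
Add the same inequality with the two pairs exchanged. The left sides sum to $\frac12\tr\{(\Sigma(\theta')^{-1}-\Sigma(\theta)^{-1})(Y-Y')\}$, and so
\begin{align}
|\Sigma(\theta)-\Sigma(\theta')|\le C|Y-Y'|.\label{lip}
\end{align}

We use \eqref{lip} twice. For $t=t'$ it gives $|Q-Q'|\le C|Y-Y'|$. Thus $\mathcal N'$ is a Lipschitz image of $\Phi_t(\mathcal P)$, and $\vol\mathcal N'\le C\vol\Phi_t(\mathcal P)$ uniformly in $t$ and $x$. For $Y=Y'$ it gives $\theta=\theta'$. Then, by \eqref{mu}, $\mu(\theta,Y)$ lies in both $[1-t,1-t+\nu]$ and $[1-t',1-t'+\nu]$, which forces $|t-t'|\le\nu$.

Consequently, the sets $\Phi_t(\mathcal P)$ with $t=1/2+2i\nu\le3/4$, $i=0,1,\dots$, are disjoint. There are at least $1/(8\nu)$ of them, and they lie in a fixed bounded set. Hence $\vol\mathcal N'\le C\nu$.

\emph{Second bound.} The gradient $\partial_\theta f(\theta,Q)$ is affine in $Q$ and vanishes at $Q=\Sigma(\theta)$. It therefore equals $A(\theta)^\top\vech(Q-\Sigma(\theta))$, where the $d\times q$ matrix $A(\theta)$ is $C^1$ and has rank $q$ by {\bf[R]}. If $d=q$, an interior minimizer has $Q=\Sigma(\theta)$ and $\mu=1$, so $\mathcal N^\circ(x)$ is empty.

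Let $d>q$. On each set of a finite cover of $\Theta$, choose a $C^1$ matrix $N(\theta)$ whose columns form an orthonormal basis of $\ker A(\theta)^\top$. A point $Q\in\mathcal C$ with interior minimizer $\theta$ has the form
\begin{align*}
\Psi(\theta,z)=\vech\Sigma(\theta)+N(\theta)z,\qquad z\in\mathbb R^{d-q},\quad|z|\le C.
\end{align*}
Differentiating the identity $(\partial_\theta f)(\theta,\Psi(\theta,z))=0$ in $\theta$ gives $A^\top\partial_\theta\Psi=-\Gamma$. Hence
\begin{align*}
\begin{pmatrix}A^\top\\N^\top\end{pmatrix}\begin{pmatrix}\partial_\theta\Psi&\partial_z\Psi\end{pmatrix}
=\begin{pmatrix}-\Gamma&0\\ *&\Id_{d-q}\end{pmatrix}.
\end{align*}
So the Jacobian of $\Psi$ is at most $Cx$ in absolute value at the pairs defining $\mathcal N^\circ(x)$. For fixed $\theta$, \eqref{mu} shows that $1-\mu(\theta,\Psi(\theta,z))$ is positively homogeneous of degree one in $z$. The set $\{|z|\le C,\ 0\le\mu\le\nu\}$ therefore meets each ray in an interval of length at most $C\nu$, and it has measure at most $C\nu$. The area formula yields $\vol\mathcal N^\circ(x)\le Cx\nu$.
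\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{renyi}]
Put $\beta=2/q$ for $\QB_1$ and $\beta=2+2/q$ for $\QB_1^\circ$. For either criterion, an error is the event
\begin{align}
\det\tilde\Gamma_m\le n^{q_{m^*}-q}e^{-2n\mathcal D(\Qn)}\det\tilde\Gamma_{m^*}.\label{error}
\end{align}
On $\mathcal C_L$ we have $\det\tilde\Gamma_{m^*}\le C$. Partition $\mathcal C_L$ into finitely many Borel sets on which $K(\cdot,\Sigma_0)$ and $\mathcal D$ oscillate by at most $\epsilon$. Fix one of them, $\mathcal B$, and a point $Q_1\in\mathcal B$. By \eqref{wishart},
\begin{align}
w_n\le\exp\{-n(K(Q_1,\Sigma_0)-\epsilon)+o(n)\}\quad\text{on }\mathcal B.\label{dens}
\end{align}
If $\mathcal D(Q_1)\le2\epsilon$, we integrate \eqref{dens} over all of $\mathcal B$. Otherwise, for large $n$, an error with $\Qn\in\mathcal B$ implies
\begin{align*}
\det\tilde\Gamma_m\le x_n=e^{-2n(\mathcal D(Q_1)-2\epsilon)}<1.
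\end{align*}
Then $\tilde\Gamma_m$ is not the identity, so $\Qn$ belongs to $\mathcal N(x_n)$, or to $\mathcal N^\circ(x_n)$ in the case of $\QB_1^\circ$. By Lemma \ref{volume}, this set has volume at most $Cx_n^{\beta/2}$. In both cases the errors in $\mathcal B$ lie in a set of $w_n$-mass at most
\begin{align*}
\exp\bigl[-n\{K(Q_1,\Sigma_0)+\beta\mathcal D(Q_1)_+-(1+2\beta)\epsilon\}+o(n)\bigr].
\end{align*}
Sum over the partition, and use \eqref{tail} and Lemma \ref{transfer} (ii). This gives $\underline e\ge\min\{L,\mathcal E(\beta)-(1+2\beta)\epsilon\}$, and \eqref{general} follows. Lemma \ref{var} then gives \eqref{orders}.

For the last assertion, choose $c>0$, depending only on Model $m$, such that $D_m(Q)<c$ implies $\Gamma_m(\theta,Q)\ge G(\theta)/2$ at each minimizer $\theta$. On $\mathcal C_L\cap\{D_m<c\}$, $\det\tilde\Gamma_m$ is bounded below, so \eqref{error} implies $\mathcal D(\Qn)\le\epsilon$ for large $n$. These errors obey the bound \eqref{easy}. On $\mathcal C_L\cap\{D_m\ge c\}$, use the partition argument. Since $D_{m^*}(Q)\le K(Q,\Sigma_0)$, on this set
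\begin{align*}
K(Q,\Sigma_0)+\beta\mathcal D(Q)_+\ge\min(1,\beta)D_m(Q)\ge\min(1,2/q)\,c=:c_m.
\end{align*}
The two bounds together give $\underline e\ge\min(I_1,c_m)$.
\end{proof}

\begin{lemma}\label{lower}
Assume {\bf[A]}. Let Model $m^*$ be saturated, let $q<d$, and let $Q_c$ be an interior point of Model $m^*$. Let $\mathrm{IC}$ be $\QB_1$ or $\QB_1^\circ$, and let $\beta>0$. Suppose that every neighborhood $\mathcal U$ of $Q_c$ contains, for all small $x$, a Borel set of volume at least $c_{\mathcal U}x^{\beta/2}$ on which $\det\tilde\Gamma_m\le x$. Then
\begin{align*}
\overline e(\mathrm{IC})\le K(Q_c,\Sigma_0)+\beta D_m(Q_c).
\end{align*}
\end{lemma}
\begin{proof}
Take a small compact neighborhood $\mathcal U$ on which $K(\cdot,\Sigma_0)$ and $D_m$ oscillate by at most $\epsilon$. On $\mathcal U$ the saturated model fits exactly, so $\mathcal D=D_m$ and $\det\tilde\Gamma_{m^*}\ge c$. Let $\mathcal A_n$ be the given set for $x=e^{-2n(D_m(Q_c)+\epsilon)}$. Since $q_{m^*}>q$, the event $\Qn\in\mathcal A_n$ implies \eqref{error} for large $n$. By \eqref{wishart} and Lemma \ref{transfer} (i),
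\begin{align*}
\overline e(\mathrm{IC})\le\up\Bigl(\int_{\mathcal A_n}w_n(Q)\dd Q\Bigr)\le K(Q_c,\Sigma_0)+\epsilon+\beta(D_m(Q_c)+\epsilon).
\end{align*}
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
Use the example of Section \ref{ex1} with $\beta=\alpha/(1-\alpha)$, that is, $\beta=2/q$ or $\beta=2+2/q$. Recall that $y_0=0$ and $y=0$ at $Q_c$. By \eqref{hess1}, the condition $0<y_0<cx^{1/q}$ makes the Hessian positive definite with determinant at most $x$. In any neighborhood of $Q_c$, this condition defines a set of volume at least $cx^{1/q}$, as required for $\QB_1$. Adding \eqref{cone} makes the minimizer interior and leaves a set of volume at least $cx^{1+1/q}$, as required for $\QB_1^\circ$. Lemma \ref{lower} gives
\begin{align}
\overline e(\mathrm{IC})\le K(Q_c,\Sigma_0)+\beta K(Q_c,\Sigma_m(0)).\label{up1}
\end{align}

By \eqref{bar}, $Q_c^{-1}=\alpha\Sigma_m(0)^{-1}+(1-\alpha)\bar\Sigma^{-1}$. Write $\bar R_\gamma=R_\gamma(\Sigma_m(0),\bar\Sigma)$, and let $r\to0$ with $s$ fixed. By \eqref{variational}, the right side of \eqref{up1} tends to $\bar R_\alpha$. Also $I_\gamma\to\bar R_\gamma$ for each $\gamma\in(0,1]$.

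Let $1+z_1,\dots,1+z_p$ be the eigenvalues of $\bar\Sigma^{-1}\Sigma_m(0)$. The $z_i$ are not all zero, and they tend to zero as $s\to0$. Taylor's formula gives
\begin{align*}
\bar R_\gamma=\frac\gamma4(1+o(1))\sum_{i=1}^pz_i^2.
\end{align*}
For small $s$ we thus have $\bar R_\alpha<\bar R_{\alpha'}$, $\bar R_\alpha<(\alpha+\epsilon)\bar R_1$ and $\bar R_1<\epsilon$. Fix such an $s$, and then take $r$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{factor}]
The two largest eigenvalues of $Q_c$ equal $2$. Consider matrices $Q=O'\Diag(l_1,\dots,l_p)O'^\top$ with $O'$ near $O$, with ordered eigenvalues near those of $Q_c$, and with $0<l_1-l_2<cx$. Their minimizer is near $\theta_c$ and hence interior. By \eqref{hess2}, its Hessian is positive definite with determinant at most $x$. Here the change of coordinates contributes only a bounded factor, since the minimizer is a critical point.

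In spectral coordinates, Lebesgue measure is a constant multiple of $\prod_{i<j}(l_i-l_j)\,\dd l\,\dd O'$, with $\dd O'$ the Haar measure \cite[Section 3.2]{Mui}. So these matrices have volume at least $cx^2$. Lemma \ref{lower} with $\beta=4$ bounds both upper exponents by
\begin{align*}
K(Q_c,\Sigma_0)+4K(Q_c,\Sigma_m(\theta_c))
&=\frac{1-\log2}2+2\Bigl\{(p-1)\log\Bigl(1+\frac\tau{p-1}\Bigr)-\log(2\tau)\Bigr\}\\
&\le\frac{1-\log2}2+2\tau-2\log2+2\log\frac1\tau\le2\log\frac1\tau.
\end{align*}

For any $\theta$, let $x_1\ge\dots\ge x_p$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_m(\theta)\Sigma_0^{-1/2}$. This matrix is $\sigma^2\Sigma_0^{-1}$ plus a positive semidefinite matrix of rank one. By interlacing, $x_1\ge\sigma^2/\tau$ and $x_i\le\sigma^2$ for $i\ge3$. Using $\log x_1\le x_1/2$ and discarding the term $i=2$, we get
\begin{align*}
2K(\Sigma_m(\theta),\Sigma_0)=\sum_{i=1}^p(x_i-1-\log x_i)\ge\frac{\sigma^2}{2\tau}-(p-2)\log\sigma^2-(p-1).
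\end{align*}
The right side is smallest at $\sigma^2=2(p-2)\tau$, which gives the bound for $I_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{drift}]
Use the example of Section \ref{ex3}. Each $I_\alpha$ has a positive limit because $\Diag(1,2,2)$ is not in Model $m$. The function $\psi$ solves $\dot\psi=(-\Id_3+\kappa e_1e_2^\top)\psi+a\kappa^{-1}e_2$. Put $v=a\kappa^{-1}\Sigma_0^{-1/2}e_2$, and define
\begin{align*}
\dd\PP_n'=\exp\bigl(\sqrt n\,v^\top W_T-nT|v|^2/2\bigr)\dd\PP.
\end{align*}
Under $\PP_n'$, the process $\X'=\X-\sqrt n\,\psi$ has the law that $\X$ has under $\PP$. We have
\begin{align*}
\Qn=\frac1T\sum_i(\Delta_i\X')^{\otimes2}+\frac1{h_n}\sum_i(\Delta_i\psi)^{\otimes2}+\frac{H_n+H_n^\top}{\sqrt n},\qquad H_n=\sum_i\frac{\Delta_i\psi}{h_n}(\Delta_i\X')^\top.
\end{align*}
The first term is $\Sigma_0+O_p(n^{-1/2})$, and the second is $\int_0^T\dot\psi^{\otimes2}\dd t+O(n^{-1})$. Also $H_n=O_p(1)$, as it is the integral of a bounded deterministic function against $\dd\X'$. Hence $\Qn=2\Id_3+O_p(n^{-1/2})$ under $\PP_n'$.

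The matrix $2\Id_3$ corresponds to an interior parameter of both models. Thus $n\mathcal D(\Qn)=O_p(1)$, and both Hessians converge to positive definite matrices. For each of the three criteria, $\mathrm{IC}^{(m)}-\mathrm{IC}^{(m^*)}=-5\log n+O_p(1)$, so an error has $\PP_n'$-probability tending to one. Under $\PP_n'$ we also have $\log(\dd\PP_n'/\dd\PP)=nT|v|^2/2+O_p(\sqrt n)$. It follows that $\overline e(\mathrm{IC})\le T|v|^2/2=O(\kappa^{-2})$.
\end{proof}

\end{document}
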